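\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\bullet}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{hypothesis}{Noisy XOR Hypothesis}

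\title{Global Regret in Online Bilevel Optimization\\ with Quadratic Inner Objectives:\\
\large The Exact Polynomial-Time Rate under the Noisy XOR Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for nonconvex online bilevel optimization bound local regret, which measures stationarity and does not compare the validation loss with that of the best hyperparameters. We study this global comparison when the inner objective is a quadratic whose Hessian is affine in $d$ hyperparameters and has spectrum in $[\mu,\ell]$, as in multi-penalty ridge regression and smoothing splines. The outer losses are convex and Lipschitz in the model, and both objectives may change arbitrarily between rounds. The learner sees the inner objective and then outputs a model, which need not be an inner solution. We give a deterministic Bregman method (LOBO) with sublinear global regret. It runs in polynomial time given an optimal design for the hyperparameter domain, which is explicit for boxes, simplices and balls. For unit-normalized data and horizon $T=d^a$, with $a>1$ fixed and $2a$ not an integer, its average regret is at most
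\[
\frac{\ell-\mu}{2\mu\ell}\left(\frac{\sqrt\ell-\sqrt\mu}{\sqrt\ell+\sqrt\mu}\right)^{\lfloor 2a\rfloor}+o(1)\qquad\text{as } d\to\infty .
\]
Under the noisy XOR (sparse LPN) hypothesis, no polynomial-time learner improves on this value by any constant factor when the domain is a box, although exponential time brings it to zero. The main tool is an efficient online learner for products of $j\ge2$ parameter-dependent contractions, with regret $\widetilde O(\sqrt{d^{j/2}T})$ for every fixed $j$, odd or even.
\end{abstract}

\section{Introduction}
Online bilevel optimization (OBO) models the tuning of hyperparameters on a stream of learning problems \cite{tarzanagh,lin,bohne}. In round $t$, hyperparameters $\lambda\in\X\subset\R^d$ determine a model through an inner training objective, and an outer validation objective scores that model. This paper treats quadratic inner objectives:
\begin{align}\label{eq:obo}
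F_t(\lambda)=f_t\big(\hb_t(\lambda)\big),\qquad
\hb_t(\lambda)=\argmin_{\beta\in\R^n}\Big\{\tfrac12\beta^\top H_t(\lambda)\beta-\ip{c_t}{\beta}\Big\},
\end{align}
where $H_t$ is affine in $\lambda$, $\mu I\preceq H_t(\lambda)\preceq\ell I$, $\|c_t\|\le B$, and $f_t$ is convex and $G$-Lipschitz. Examples are ridge regression with one penalty per feature, Tikhonov regularization with a learned matrix, and smoothing splines. The spline experiment of Bohne, Rosenberg, Kazantsev and Polak \cite{bohne} has an inner problem of this form with $d=1$.

The function $F_t$ is generally nonconvex, so the OBO literature measures progress by local regret, a sum of squared hypergradient norms. Bohne et al.\ study this quantity for Bregman proximal updates and list lower bounds as an open problem. Jia, Wang and Chen \cite{jia} have since given matching upper and lower bounds on local regret for hypergradient-based methods. In applications, including those of \cite{bohne}, the quantity of final interest is the loss on held-out data. Local regret leaves three questions about that loss unanswered: (i) whether an efficient algorithm can approach the loss of the best hyperparameters when $d$ is too large for a grid; (ii) whether this is possible with no bound on how fast the objectives change; and (iii) what role the condition number $\kappa=\ell/\mu$ then plays.

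We answer these questions for \eqref{eq:obo}. Let
\begin{align}\label{eq:eps}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_k=\frac{\ell-\mu}{2\mu\ell}\,\rho^k .
\end{align}
The number $\varepsilon_k$ is the classical error of the best degree-$k$ approximation to $1/x$ on $[\mu,\ell]$. We introduce a lifted online Bregman optimizer (LOBO). Given an optimal design for $\X$, it runs in time polynomial in $d$, $n$ and $T$, and for each fixed $k\ge2$ its models $\beta_t$ satisfy
\[
\frac1T\sum_{t=1}^T f_t(\beta_t)\le\min_{\lambda\in\X}\frac1T\sum_{t=1}^TF_t(\lambda)+GB\,\varepsilon_k+\widetilde O\bigg(\frac{GB}{\mu}\sqrt{\frac{d^{k/2}}{T}}\bigg)
\]
on every sequence of objectives (Theorem \ref{thm:upper}).

Under the noisy XOR hypothesis, both the constant $\varepsilon_k$ and the exponent $k/2$ are the right ones on the box. At horizon $T=d^a$, with $a>1$ and $2a\notin\mathbb N$, the best average regret attainable in polynomial time tends to exactly $GB\varepsilon_{\lfloor2a\rfloor}$ (Theorem \ref{thm:lower}). It is therefore a staircase: each additional factor $\sqrt d$ in the horizon multiplies it by $\rho$. The obstacle is computational, since exponential time gives limit zero for every $a>1$.

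LOBO is improper, meaning that it outputs a model without naming hyperparameters that produce it. Some such freedom is needed. Unless $\mathsf{NP}=\mathsf{RP}$, an efficient learner that fixes $\lambda_t$ in advance cannot get below $GB\varepsilon_2$ at any polynomial horizon (Proposition \ref{prop:proper}).

\section{Related Work}
In online and agnostic learning, a standard way around nonconvexity is to approximate the predictor by a polynomial and learn its coefficients \cite{kkms,sss}. With degree $k$ this takes about $d^k$ rounds. For bounded rank-one matrices, Hazan, Kale and Shalev-Shwartz \cite{hks} reduce $d^2$ to $\widetilde O(d)$ using matrix exponentiated gradient. Our treatment of even degrees builds on that idea and on the second-order correction of Steinhardt and Liang \cite{steinhardt}. For odd $k$, the threshold $d^{k/2}$ is known in batch problems through a Cauchy--Schwarz step followed by a rearranged matrix. These problems include refutation of random \cite{cgl,aow} and semirandom \cite{agk,gkm} constraint systems, and tensor completion from uniformly sampled entries \cite{bm}. Our odd-degree learner is an online counterpart of that argument. We know of no earlier efficient algorithm that reaches this threshold for odd $k\ge3$ on adversarial sequences. The use of random constraint systems to prove hardness of improper learning follows \cite{dls,daniely,bm}.

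In offline bilevel optimization, replacing the inner solution by a few iterations of a solver is common \cite{maclaurin,shaban}. For \eqref{eq:obo} this gives a polynomial in $\lambda$, which is usually optimized by a local method. Geiping and Moeller \cite{geiping} instead minimize single-level majorizers of the bilevel loss. Global guarantees for regularization parameters have concentrated on a small number of them. Balcan et al.\ \cite{balcan} tune the two ElasticNet penalties across instances, including online, and Sharma \cite{sharma} shows that a single ridge penalty can be optimized exactly in polynomial time. The connection between polynomial approximation of $1/x$ and inverses of band matrices, which underlies our hard instance, is due to Demko, Moss and Smith \cite{dms}.

In OBO, Tarzanagh et al.\ \cite{tarzanagh} bound loss-based regret when $F_t$ is convex and local regret otherwise. Later work on the nonconvex case covers window averaging \cite{lin}, Bregman updates and stochastic oracles \cite{bohne}, regret without windows \cite{nazari}, and optimal rates \cite{jia}. These results allow non-quadratic inner objectives, which ours do not, but they guarantee only stationarity. Hallak \cite{hallak} shows that windowed local regret does not control dynamic regret even for convex losses.

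\section{Preliminaries}
\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for standard basis vectors. For matrices, $\ip{Y}{M}=\tr(Y^\top M)$. The constants $0<\mu<\ell$, $B>0$, $G>0$ and the horizon $T$ are known to the learner.

\begin{assumption}\label{as:inner}
Each $H_t$ is an affine map into symmetric $n\times n$ matrices, $\mu I\preceq H_t(\lambda)\preceq\ell I$ for all $\lambda\in\X$, and $\|c_t\|\le B$.
\end{assumption}
Hence $\hb_t(\lambda)=H_t(\lambda)^{-1}c_t$ lies in the ball $\mathcal B=\{\beta:\|\beta\|\le B/\mu\}$.
\begin{assumption}\label{as:outer}
Each $f_t:\R^n\to\R$ is convex, and its subgradients on $\mathcal B$ have norm at most $G$.
\end{assumption}

The last assumption fixes coordinates on the domain. Put $D=d+1$. Suppose that $\X$ is compact with affine hull $\R^d$. By the Kiefer--Wolfowitz theorem \cite{kw}, there is a probability measure $\pi$ on $\X$ such that $\Sigma=\E_\pi[(1,\lambda)(1,\lambda)^\top]$ is invertible and $(1,\lambda)^\top\Sigma^{-1}(1,\lambda)\le D$ on $\X$. Such a measure is called an optimal design. For a box or a simplex one can take the uniform measure on the vertices, and for a Euclidean ball the uniform measure on its boundary.
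\begin{assumption}\label{as:domain}
The set $\X$ is compact with affine hull $\R^d$, and the matrix $\Sigma$ of an optimal design is given.
\end{assumption}

\subsection{Contractive Pencils}
Let $z(\lambda)=\Sigma^{-1/2}(1,\lambda)$ and $\Z=z(\X)$. Then $\|z\|^2\le D$ on $\Z$, and every affine function of $\lambda$ is a linear function of $z(\lambda)$. A \emph{contractive pencil} is a linear map $E:\R^D\to\R^{n\times n}$ with $\|E(z)\|\le1$ for all $z\in\Z$. Since $\E_\pi[zz^\top]=I$, such a map satisfies
\begin{align}\label{eq:parseval}
\sum_{i=1}^D\|E(e_i)v\|^2=\E_\pi\|E(z)v\|^2\le\|v\|^2\qquad\text{for all }v\in\R^n,
\end{align}
and so does its transpose. By Assumption \ref{as:inner}, the formula
\begin{align}\label{eq:pencil}
E_t(z(\lambda))=\frac{(\ell+\mu)I-2H_t(\lambda)}{\ell-\mu}
\end{align}
defines a contractive pencil.

\subsection{Bilevel Global Regret}
In round $t$ the learner receives $H_t(\cdot)$ and $c_t$, outputs $\beta_t\in\R^n$, and then receives $f_t$. The OBBO algorithm of \cite{bohne} uses information in the same order, since it fits its inner iterate before evaluating the outer objective. The \emph{bilevel global regret} is
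\[
\Reg(T)=\sum_{t=1}^Tf_t(\beta_t)-\min_{\lambda\in\X}\sum_{t=1}^TF_t(\lambda).
\]
We place no bound on the variation of the objectives or of the inner solutions.

To state the optimal rate, fix rational $\mu,\ell,B,G$ and a rational $a>1$. For a learner $\mathcal A$, let $r_{\mathcal A}(d)$ be the supremum of $\E\,\Reg(T)/T$ over sequences fixed in advance that satisfy Assumptions \ref{as:inner} and \ref{as:outer}, with $\X=[-1,1]^d$, $n\le d$ and $T=\lceil d^a\rceil$. Define
\[
r^*(a)=\inf_{\mathcal A}\ \limsup_{d\to\infty}\ r_{\mathcal A}(d),
\]
where $\mathcal A$ ranges over randomized learners that run in time polynomial in $d$, $n$ and $T$.

\section{Lifted Online Bregman Optimizers}
The algorithm has three layers. The first two play a linear game. In each round they see some side information, output $b_t\in\R^n$, receive $\gamma_t\in\R^n$ with $\|\gamma_t\|\le1$, and gain $\ip{b_t}{\gamma_t}$.

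\subsection{Quadratic Forms (\textbf{QUAD})}
Here the side information is a linear map $Q_t:\R^n\to\R^{p\times p}$, and a comparator $y\in\R^p$ gains $y^\top Q_t(\gamma_t)y$. For symmetric $Z$ let $L(Z)=\ln\tr e^Z$, so that $\nabla L(Z)=e^Z/\tr e^Z$.

\begin{algorithm}[h]
\caption{QUAD$(p,\eta)$}\label{alg:quad}
\begin{algorithmic}
\State \textbf{Initialize} $Z_1=0\in\R^{(p+1)\times(p+1)}$
\For{$t=1,\dots,T$}
\State Let $M_t(\gamma)$ be $\frac12(Q_t(\gamma)+Q_t(\gamma)^\top)$ with a zero row and column appended
\State Let $\mathcal S_t=\operatorname{conv}\{M_t(\gamma)^2:\|\gamma\|\le1\}$
\State Find $S_t\in\mathcal S_t$ such that $Y_t=\nabla L(Z_t-\eta^2S_t)$ satisfies $\max_{S\in\mathcal S_t}\eta^2\ip{Y_t}{S-S_t}\le 1/T$
\State Output the vector $b_t$ with $\ip{b_t}{\gamma}=p\ip{Y_t}{M_t(\gamma)}$ for all $\gamma$, and receive $\gamma_t$
\State $Z_{t+1}\gets Z_t-\eta^2S_t+\eta M_t(\gamma_t)-\eta^2M_t(\gamma_t)^2$
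\EndFor
\end{algorithmic}
\end{algorithm}

The condition on $S_t$ is approximate first-order optimality for minimizing the convex function $S\mapsto L(Z_t-\eta^2S)$ over $\mathcal S_t$, so it can always be met. In primal form, $Y_t$ is a Bregman proximal step for the von Neumann entropy with the nonsmooth regularizer $Y\mapsto\eta^2\max_{S\in\mathcal S_t}\ip YS$. This regularizer removes the usual requirement $\eta\|M_t\|\le1$, which can fail in our application.

\subsection{Matrix Products (\textbf{PROD})}\label{sec:prod}
Here the side information consists of contractive pencils $E_{t,1},\dots,E_{t,j}$ and a vector $v_t$ with $\|v_t\|\le1$. A comparator $z\in\Z$ gains $\ip{\gamma_t}{E_{t,1}(z)\cdots E_{t,j}(z)v_t}$.

PROD$(0)$ outputs $v_t$. PROD$(1)$ outputs $E_{t,1}(x_t)v_t$, where $x_t\in\R^D$ follows online gradient ascent from $0$ with step $\sqrt{D/T}$. For $j\ge2$ set
\[
m=\lfloor j/2\rfloor,\qquad N=D^m,\qquad \Lambda_j=2+j\ln D,\qquad \theta=\sqrt{D^{j/2}\Lambda_j/T}.
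\]
If $\theta>1$, PROD$(j)$ outputs $0$. Otherwise define linear maps $\Gamma_t$ and $\Delta_t^\gamma$ from $\R^N=(\R^D)^{\otimes m}$ to $\R^n$ by
\begin{align*}
\Gamma_t(z_1\otimes\dots\otimes z_m)&=E_{t,j-m+1}(z_1)\cdots E_{t,j}(z_m)\,v_t,\\
\Delta_t^\gamma(z_1\otimes\dots\otimes z_m)&=\big(E_{t,1}(z_1)\cdots E_{t,m}(z_m)\big)^\top\gamma .
\end{align*}

\textbf{Even degree.} For $j=2m$, run QUAD$(N,\theta)$ on $Q_t(\gamma)=\Gamma_t^\top\Delta_t^\gamma$.

\textbf{Odd degree.} For $j=2m+1$, define the bilinear map $\Psi_t^\gamma(y,z)=E_{t,m+1}(z)^\top\Delta_t^\gamma y$ on $\R^N\times\R^D$, and write $\Psi_t=\Psi_t^{\gamma_t}$. The comparator gains $\ip{\Gamma_tx}{\Psi_t(y,z)}$ with $x=y=z^{\otimes m}$. If $(y,z)$ were known, gradient ascent could learn $x$. Its iterates are bilinear in $(y,z)$, so we can run it for all $(y,z)$ at once. We maintain a bilinear map $X_t:\R^N\times\R^D\to\R^N$ by
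\begin{align}\label{eq:ascent}
X_1=0,\qquad \Phi_t=\Gamma_tX_t,\qquad X_{t+1}=X_t+\alpha\Gamma_t^\top(\Psi_t-\theta\Phi_t),\qquad \alpha=\frac{\theta}{4\sqrt D}.
\end{align}
It remains to compete with the gains $\ip{\Phi_t(y,z)}{\Psi_t(y,z)}$.

A bullet in an argument means that the values at all standard basis vectors are stacked into one vector. For example, $\|\Phi_t(y,\bu)\|^2=\sum_i\|\Phi_t(y,e_i)\|^2$. For $u,u'\le N$ and $i,i'\le D$ put
\begin{align}\label{eq:Q}
\begin{aligned}
Q_t^0(\gamma)_{(u,i),(u',i')}&=\ip{\Phi_t(e_u,e_{i'})}{\Psi_t^\gamma(e_{u'},e_i)},\\
Q_t^1(\gamma)_{u,u'}&=\ip{\Phi_t(e_u,\bu)}{\Psi_t^\gamma(e_{u'},\bu)},\\
Q_t^2(\gamma)_{i,i'}&=\ip{\Phi_t(\bu,e_i)}{\Psi_t^\gamma(\bu,e_{i'})}.
\end{aligned}
\end{align}
The exchange of $i$ and $i'$ in $Q^0_t$ is the rearrangement used in odd-order refutation \cite{cgl,aow,bm}. Let $b_t^0,b_t^1,b_t^2$ be the outputs of QUAD$(ND,\sqrt D\theta/4)$, QUAD$(N,\theta/4)$ and QUAD$(D,\theta/4)$ on these three maps. Define $b_t^3$ by $\ip{b_t^3}{\gamma}=\ip{\Phi_t(\bu,\bu)}{\Psi_t^\gamma(\bu,\bu)}$. PROD$(j)$ outputs
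\begin{align}\label{eq:oddout}
b_t=b_t^0+\sqrt D\,(b_t^1+b_t^2+b_t^3).
\end{align}
The first learner has a variance term that an adversary can make large. The other three gain enough to pay for it whenever that happens.

\subsection{Bilevel Algorithm (\textbf{LOBO})}
The last layer expands the inner solution in powers of the pencil \eqref{eq:pencil}, using a classical approximation due to Chebyshev.
\begin{lemma}\label{lem:cheb}
For each $k\ge0$ there is an explicit polynomial $p_k(x)=\sum_{j=0}^kp_{k,j}x^j$ with $\sum_j|p_{k,j}|\le3^{k+1}/\mu$ and
\[
\Big|\Big(\frac{\ell+\mu}{2}-\frac{\ell-\mu}{2}\,x\Big)^{-1}-p_k(x)\Big|\le\varepsilon_k\qquad\text{for all }x\in[-1,1].
\]
\end{lemma}

\begin{algorithm}[h]
\caption{LOBO$(k)$: Lifted Online Bregman Optimizer}\label{alg:lobo}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Receive $H_t(\cdot)$ and $c_t$, and form $E_t$ by \eqref{eq:pencil}
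\State For $0\le j\le k$, get $b_t^{(j)}$ from PROD$(j)$ with all pencils $E_t$ and $v_t=\sign(p_{k,j})\,c_t/B$
\State Set $b_t=B\sum_j|p_{k,j}|\,b_t^{(j)}$, and output its Euclidean projection $\beta_t$ onto $\mathcal B$
\State Receive $q_t\in\partial f_t(\beta_t)$
\State Let $\nu_t=b_t/\|b_t\|$ if $b_t\notin\mathcal B$, and $\nu_t=0$ otherwise
\State Set $\widetilde q_t=q_t-\min\{\ip{q_t}{\nu_t},0\}\,\nu_t$, and send $\gamma_t=-\widetilde q_t/G$ to every PROD$(j)$
\EndFor
\end{algorithmic}
\end{algorithm}

The projection and the modified subgradient $\widetilde q_t$ are the constraint reduction of Cutkosky \cite{cutkosky}.

\section{Bilevel Global Regret Minimization}
\subsection{\textbf{LOBO} Regret}
We analyze the three layers in order, with proofs in Appendix \ref{app:proofs}. All bounds in this subsection are unconditional and hold against adaptive adversaries.

\begin{lemma}\label{lem:quad}
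For every $\eta>0$ and every $y\in\R^p$ with $\|y\|^2\le p$, QUAD$(p,\eta)$ satisfies
\[
\sum_{t=1}^T\big(y^\top Q_t(\gamma_t)y-\ip{b_t}{\gamma_t}\big)\le\frac{p\,(1+\ln(p+1))}{\eta}
+\eta\sum_{t=1}^T\max_{\|\gamma\|\le1}\big(\|Q_t(\gamma)y\|^2+\|Q_t(\gamma)^\top y\|^2\big).
\]
\end{lemma}
The variance term is evaluated only at the comparator. This lets us bound it using nothing more than contractivity on $\Z$.

\begin{theorem}\label{thm:prod}
Suppose Assumption \ref{as:domain}. For every $j\ge2$ and $z\in\Z$, PROD$(j)$ satisfies
\[
\sum_{t=1}^T\ip{\gamma_t}{E_{t,1}(z)\cdots E_{t,j}(z)v_t-b_t}\le16\sqrt{D^{j/2}\,T\,\Lambda_j}.
\]
For $j=0$ and $j=1$ the left side is at most $0$ and $\sqrt{DT}$, respectively. The running time is bounded by a fixed polynomial in $D$, $n$, $T$ and $j$.
\end{theorem}
The case $n=1$, with each pencil reading one coordinate of a point in a cube, is online tensor completion. For order-$j$ tensors of side $d$, with $j$ fixed, it gives regret $\widetilde O(\sqrt{d^{j/2}T})$ against convex combinations of rank-one sign tensors. Thus the sample threshold of \cite{bm} is attained even when an adversary chooses the entries and the losses.

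\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:inner}, \ref{as:outer} and \ref{as:domain}. For every $k\ge2$, LOBO$(k)$ runs in time bounded by a fixed polynomial in $d$, $n$, $T$ and $k$, and
\begin{align}\label{eq:upper}
\Reg(T)\le GB\,\varepsilon_k\,T+\frac{48\cdot3^k\,GB}{\mu}\sqrt{D^{k/2}\,T\,(2+k\ln D)} .
\end{align}
For a suitable $k$ depending on $d$, $\kappa$ and $T$, it satisfies
\begin{align}\label{eq:sublinear}
\Reg(T)=O\Big(\frac{GB}{\mu}\,T^{1-\xi}\sqrt{\ln(2T)}\Big),\qquad \xi=\frac{4}{\sqrt\kappa\,\ln(81D)+8},
\end{align}
with an absolute implied constant.
\end{theorem}
The proof bounds $\sum_t\ip{q_t}{\beta_t-\hb_t(\lambda)}$ on every sequence. Therefore, for objectives fixed in advance, both bounds also hold in expectation when $q_t$ is a conditionally unbiased stochastic subgradient of norm at most $G$.

\subsection{Lower Bounds}
The exponent $\xi$ is small when $d$ or $\kappa$ is large. We show that this is unavoidable under a standard hypothesis from average-case complexity.

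A $K$-XOR sample on $d$ variables is a uniformly random tuple $(i_1,\dots,i_K)$ of distinct indices together with a sign $\sigma$. In the \emph{null} model the signs are independent and uniform. In the \emph{planted} model with noise $\tau$, a hidden $x\in\{\pm1\}^d$ is drawn uniformly, and each sign equals $x_{i_1}\cdots x_{i_K}$, flipped independently with probability $\tau$.

\begin{hypothesis}
For all fixed $K\ge3$, $\delta>0$ and $\tau\in(0,\frac12)$, every randomized polynomial-time algorithm given $\lfloor d^{K/2-\delta}\rfloor$ samples distinguishes the two models with advantage $o(1)$.
\end{hypothesis}
This hypothesis is also known as sparse learning parity with noise, and versions of it go back to \cite{feige,alekhnovich}. It is unproved. It is supported by lower bounds for statistical algorithms \cite{fpv} and for the sum-of-squares hierarchy \cite{kmow}.

\begin{theorem}\label{thm:lower}
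Suppose the Noisy XOR Hypothesis. Fix $a>1$ and let $k=\lfloor2a\rfloor$. Every randomized polynomial-time learner $\mathcal A$ has $\liminf_{d}r_{\mathcal A}(d)\ge GB\varepsilon_k$. This holds already for tridiagonal $H_t$ of size $k+2$ and absolute-error losses. Consequently, if $2a$ is not an integer,
\[
r^*(a)=GB\,\frac{\ell-\mu}{2\mu\ell}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\lfloor2a\rfloor}.
\]
\end{theorem}
In particular, under the hypothesis, no efficient learner has regret $\operatorname{poly}(d)\,T^{1-c}$ for any fixed $c>0$ and $\kappa>1$. The next statement treats two variants. The first is ordinary ridge regression with one penalty per feature. The second includes reweighting of least-squares training examples and learning the center of a quadratic regularizer.

\begin{corollary}\label{cor:variants}
Suppose the Noisy XOR Hypothesis. Fix $a>1$ with $2a\notin\mathbb N$, and let $k=\lfloor2a\rfloor$.
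\begin{enumerate}
\item[(i)] Consider only instances with $H_t(\lambda)=A_t+\diag(\lambda)$, $\X=[\mu,\frac{\mu+\ell}{2}]^d$ and $0\preceq A_t\preceq\frac{\ell-\mu}{2}I$. The analogue of $r^*(a)$ lies between $GB\rho^{2k+1}/\sqrt{\mu\ell}$ and $GB\varepsilon_k$.
\item[(ii)] Allow $c_t$ to be affine in $\lambda$, with $\|c_t(\lambda)\|\le B$ on $\X=[-1,1]^d$. The analogue of $r^*(a)$ equals $GB\varepsilon_{k-1}$.
\end{enumerate}
\end{corollary}

Finally, longer polynomial horizons do not let a learner descend the staircase if it commits to hyperparameters in advance.
\begin{proposition}\label{prop:proper}
Fix $a>1$. Let $\mathcal A$ be a randomized polynomial-time learner that chooses $\lambda_t\in[-1,1]^d$ before seeing round $t$ and outputs $\hb_t(\lambda_t)$. Unless $\mathsf{NP}=\mathsf{RP}$, we have $\limsup_dr_{\mathcal A}(d)\ge GB\varepsilon_2$.
\end{proposition}

\section{Conclusions}
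For strongly convex quadratic inner objectives with affine hyperparameters and convex outer losses, sublinear global regret is attainable in polynomial time with no restriction on nonstationarity. Under the noisy XOR hypothesis, we determined the best limiting average regret on the box at each horizon $d^a$ with $a>1$ and $2a\notin\mathbb N$. The results are theoretical, and the lifted matrices are too large for LOBO to be practical as stated. Open questions include the value at the steps $2a\in\mathbb N$, the exact constant for per-feature ridge regression, and the extension to non-quadratic inner objectives such as logistic regression.

\begin{thebibliography}{99}\small
\bibitem{agk} J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. \emph{SODA}, 2021.
\bibitem{alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
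\bibitem{aow} S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. \emph{FOCS}, 2015.
\bibitem{balcan} M.-F. Balcan, M. Khodak, D. Sharma, and A. Talwalkar. Provably tuning the ElasticNet across instances. \emph{NeurIPS}, 2022.
\bibitem{bm} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{bohne} J. Bohne, D. Rosenberg, G. Kazantsev, and P. Polak. Online nonconvex bilevel optimization with Bregman divergences. arXiv:2409.10470, 2024.
\bibitem{cgl} A. Coja-Oghlan, A. Goerdt, and A. Lanka. Strong refutation heuristics for random $k$-SAT. \emph{Combin. Probab. Comput.}, 2007.
\bibitem{cutkosky} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem{daniely} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{dls} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
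\bibitem{dms} S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 1984.
\bibitem{feige} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{fpv} V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.
\bibitem{geiping} J. Geiping and M. Moeller. Parametric majorization for data-driven energy minimization methods. \emph{ICCV}, 2019.
\bibitem{gkm} V. Guruswami, P. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. \emph{STOC}, 2022.
\bibitem{hallak} N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
\bibitem{hastad} J. H\aa stad. Some optimal inapproximability results. \emph{J. ACM}, 2001.
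\bibitem{hks} E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012.
\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{jia} T. Jia, H. Wang, and C. Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.
\bibitem{kkms} A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{kmow} P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{lin} S. Lin, D. Sow, K. Ji, Y. Liang, and N. Shroff. Non-convex bilevel optimization with time-varying objective functions. \emph{NeurIPS}, 2023.
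\bibitem{maclaurin} D. Maclaurin, D. Duvenaud, and R. Adams. Gradient-based hyperparameter optimization through reversible learning. \emph{ICML}, 2015.
\bibitem{nazari} P. Nazari, B. Hou, D. A. Tarzanagh, L. Shen, and G. Michailidis. Stochastic regret guarantees for online zeroth- and first-order bilevel optimization. \emph{NeurIPS}, 2025.
\bibitem{nesterov} Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.}, 2007.
\bibitem{shaban} A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots. Truncated back-propagation for bilevel optimization. \emph{AISTATS}, 2019.
\bibitem{sss} S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 2011.
\bibitem{sharma} D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
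\bibitem{steinhardt} J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. \emph{ICML}, 2014.
\bibitem{tarzanagh} D. A. Tarzanagh, P. Nazari, B. Hou, L. Shen, and L. Balzano. Online bilevel optimization: regret analysis of online alternating gradient methods. \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix
\section{Notation and Preliminaries}\label{app:prelim}
We use the following known results.
\begin{itemize}
\item The Golden--Thompson inequality: $\tr e^{Z+Z'}\le\tr(e^Ze^{Z'})$ for symmetric $Z,Z'$.
\item The function $L$ is convex, and its gradient is $1$-Lipschitz in the Frobenius norm \cite{nesterov}.
\item Let $h$ be convex with $C$-Lipschitz gradient on a compact convex set of diameter $R$. Within $O(1+CR^2/\delta)$ iterations, the Frank--Wolfe method finds $S$ with $\max_{S'}\ip{\nabla h(S)}{S-S'}\le\delta$ \cite{jaggi}.
\item For every $\tau\in(0,\frac14)$, given XOR equations with three distinct variables each, it is NP-hard to decide whether some assignment satisfies at least a $1-\tau$ fraction of them or every assignment satisfies at most a $\frac12+\tau$ fraction \cite{hastad}.
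\end{itemize}

Put $\omega=(\ell-\mu)/4$. Then $\omega\rho=\frac14(\sqrt\ell-\sqrt\mu)^2$ and $\omega/\rho=\frac14(\sqrt\ell+\sqrt\mu)^2$, so
\begin{align}\label{eq:ids}
\omega(\rho^{-1}+\rho)=\frac{\mu+\ell}{2},\qquad \omega(\rho^{-1}-\rho)=\sqrt{\mu\ell},\qquad
\varepsilon_k=\frac{2\omega\rho^k}{\mu\ell}=\frac{2\rho^{k+1}}{\sqrt{\mu\ell}\,(1-\rho^2)}.
\end{align}
Let $J_p$ be the $p\times p$ tridiagonal matrix with diagonal $\frac{\mu+\ell}{2}$ and off-diagonal entries $-\omega$, minus $\omega\rho(e_1e_1^\top+e_pe_p^\top)$. Multiplying out and using \eqref{eq:ids} gives the Kac--Murdock--Szeg\H{o} formula
\begin{align}\label{eq:kms}
(J_p^{-1})_{ii'}=\rho^{|i-i'|}/\sqrt{\mu\ell}.
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:cheb}]
Let $\mathsf C_j(\cos\vartheta)=\cos j\vartheta$ be the Chebyshev polynomials. By \eqref{eq:ids}, the function to be approximated equals
\[
\frac{1}{\sqrt{\mu\ell}}\cdot\frac{1-\rho^2}{1-2\rho x+\rho^2}=\frac1{\sqrt{\mu\ell}}\Big(1+2\sum_{j\ge1}\rho^j\mathsf C_j(x)\Big).
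\]
Define
\[
p_k=\frac1{\sqrt{\mu\ell}}\Big(1+2\sum_{j=1}^k\rho^j\mathsf C_j+\frac{2\rho^{k+2}}{1-\rho^2}\,\mathsf C_k\Big).
\]
With $x=\cos\vartheta$ and $\zeta=e^{\mathrm i\vartheta}$, the error is
\[
\frac{2}{\sqrt{\mu\ell}}\operatorname{Re}\Big[\frac{(\rho\zeta)^{k+1}}{1-\rho\zeta}-\frac{\rho^{k+2}\zeta^k}{1-\rho^2}\Big]
=\varepsilon_k\operatorname{Re}\Big[\zeta^k\,\frac{\zeta-\rho}{1-\rho\zeta}\Big],
\]
and the last bracket has modulus one.

Each Chebyshev coefficient of $p_k$ is nonnegative and at most
\[
\frac{2}{\sqrt{\mu\ell}\,(1-\rho^2)}=\frac{(\sqrt\ell+\sqrt\mu)^2}{2\mu\ell}\le\frac2\mu .
\]
By the recurrence $\mathsf C_{j+1}=2x\mathsf C_j-\mathsf C_{j-1}$, the absolute values of the monomial coefficients of $\mathsf C_j$ sum to at most $3^j$. Hence $\sum_j|p_{k,j}|\le\frac2\mu\sum_{j\le k}3^j\le3^{k+1}/\mu$.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}
\subsection{Upper Bounds}

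\begin{proof}[Proof of Lemma \ref{lem:quad}]
Write $M_t=M_t(\gamma_t)$ and $Z_t'=Z_t-\eta^2S_t$. For all real $s$ we have $e^{s-s^2}\le1+s+s^2$. For $s\le1$ this follows from $e^s\le1+s+s^2$, and for $s\ge1$ the left side is at most one. The Golden--Thompson inequality and $\ln(1+s)\le s$ now give
\[
L(Z_{t+1})\le L(Z_t')+\ln\ip{Y_t}{e^{\eta M_t-\eta^2M_t^2}}\le L(Z_t')+\eta\ip{Y_t}{M_t}+\eta^2\ip{Y_t}{M_t^2}.
\]
Convexity of $L$ gives $L(Z_t')\le L(Z_t)-\eta^2\ip{Y_t}{S_t}$. Since $M_t^2\in\mathcal S_t$, the choice of $S_t$ yields
\[
L(Z_{t+1})\le L(Z_t)+\frac\eta p\ip{b_t}{\gamma_t}+\frac1T .
\]
Summing over $t$, we obtain $L(Z_{T+1})\le\ln(p+1)+1+\frac\eta p\sum_t\ip{b_t}{\gamma_t}$.

Append a coordinate to $y$ to get $\bar y$ with $\|\bar y\|^2=p$. The value $L(Z)$ is at least the largest eigenvalue of $Z$, and both $S_t$ and $M_t^2$ lie in $\mathcal S_t$. Therefore
\[
pL(Z_{T+1})\ge\bar y^\top Z_{T+1}\bar y\ge\eta\sum_ty^\top Q_t(\gamma_t)y-2\eta^2\sum_t\max_{\|\gamma\|\le1}\|M_t(\gamma)\bar y\|^2 .
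\]
Combine the two bounds and use $2\|M_t(\gamma)\bar y\|^2\le\|Q_t(\gamma)y\|^2+\|Q_t(\gamma)^\top y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prod}]
The case $j=0$ is immediate. For $j=1$, the gradient $(\ip{\gamma_t}{E_{t,1}(e_i)v_t})_i$ has norm at most one by \eqref{eq:parseval}, and $\|z\|^2\le D$. The standard bound for online gradient ascent is then $\sqrt{DT}$.

Let $j\ge2$. We must show that the regret is at most $16\theta T$. If $\theta>1$, the output is zero and the regret is at most $T$. So assume $\theta\le1$. Fix $z\in\Z$ and let $y=z^{\otimes m}$, so that $\|y\|^2\le N$. Contractivity and $m$ applications of \eqref{eq:parseval} give, for $\|\gamma\|\le1$,
\begin{align}\label{eq:norms}
\|\Gamma_ty\|\le1,\qquad\|\Delta_t^\gamma y\|\le1,\qquad\|\Gamma_t\|_F\le1,\qquad\|\Delta_t^\gamma\|_F\le1 .
\end{align}
Write $\Lambda=\Lambda_j$. Every copy of QUAD has $p\le D^j$, so $1+\ln(p+1)\le\Lambda$.

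\medskip\noindent\textbf{Even degree.}
The comparator gains $y^\top Q_t(\gamma_t)y$. By \eqref{eq:norms}, both $\|Q_t(\gamma)y\|$ and $\|Q_t(\gamma)^\top y\|$ are at most one. Lemma \ref{lem:quad} bounds the regret by $N\Lambda/\theta+2\theta T=3\theta T$.

\medskip\noindent\textbf{Odd degree, step 1: the gradient ascent.}
Here $m\ge1$, so $D\le N$. Consider the four argument patterns
\[
\mathsf a_0=(y,z),\qquad\mathsf a_1=(y,\bu),\qquad\mathsf a_2=(\bu,z),\qquad\mathsf a_3=(\bu,\bu).
\]
By \eqref{eq:norms}, together with contractivity and \eqref{eq:parseval} for $E_{t,m+1}^\top$,
\begin{align}\label{eq:psi}
\|\Psi_t^\gamma(\mathsf a_s)\|\le1\qquad\text{for }s=0,1,2,3\text{ and }\|\gamma\|\le1 .
\end{align}
Define
\[
P_s=\sum_t\ip{\Phi_t(\mathsf a_s)}{\Psi_t(\mathsf a_s)},\qquad U_s=\sum_t\|\Phi_t(\mathsf a_s)\|^2,\qquad W_s=\sum_t\ip{b_t^s}{\gamma_t}.
\]

Evaluate \eqref{eq:ascent} at any fixed pair of vectors, which we suppress from the notation, and let $x\in\R^N$. Expand $\|X_{t+1}-x\|^2$, sum over $t$, and use $\|\Gamma_t\|\le1$. This gives
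\[
\sum_t\ip{\Gamma_tx-\Phi_t}{\Psi_t-\theta\Phi_t}\le\frac{\|x\|^2}{2\alpha}+\alpha\sum_t\big(\|\Psi_t\|^2+\theta^2\|\Phi_t\|^2\big).
\]
Since $\ip{\Gamma_tx}{\Phi_t}\le\|\Gamma_tx\|^2+\frac14\|\Phi_t\|^2$ and $\alpha\theta\le\frac14$, it follows that
\begin{align}\label{eq:energy}
\sum_t\ip{\Gamma_tx}{\Psi_t}+\frac\theta2\sum_t\|\Phi_t\|^2\le\sum_t\ip{\Phi_t}{\Psi_t}+\frac{\|x\|^2}{2\alpha}+\sum_t\big(\theta\|\Gamma_tx\|^2+\alpha\|\Psi_t\|^2\big).
\end{align}
At the pair $(y,z)$ with $x=y$, the first sum is the comparator's total gain $W^*$. Hence
\begin{align}\label{eq:target}
W^*\le P_0+\frac N{2\alpha}+(\theta+\alpha)T .
\end{align}
Next take $x=0$ and sum \eqref{eq:energy} over the pairs stacked in $\mathsf a_s$. By \eqref{eq:psi},
\begin{align}\label{eq:aux}
P_s\ge\frac\theta2U_s-\alpha T\qquad\text{for }s=1,2,3 .
\end{align}

\medskip\noindent\textbf{Odd degree, step 2: the three matrix learners.}
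Use the comparators $y\otimes z$, $y$ and $z$ for $Q_t^0$, $Q_t^1$ and $Q_t^2$. Their squared norms are at most $ND$, $N$ and $D$, and their total gains are $P_0$, $P_1$ and $P_2$. From \eqref{eq:Q}, omitting $t$ and $\gamma$,
\begin{align*}
(Q^0(y\otimes z))_{(u,i)}&=\ip{\Phi(e_u,z)}{\Psi(y,e_i)},&(Q^{0\top}(y\otimes z))_{(u,i)}&=\ip{\Phi(y,e_i)}{\Psi(e_u,z)},\\
(Q^1y)_u&=\ip{\Phi(e_u,\bu)}{\Psi(y,\bu)},&(Q^{1\top}y)_u&=\ip{\Phi(y,\bu)}{\Psi(e_u,\bu)},\\
(Q^2z)_i&=\ip{\Phi(\bu,e_i)}{\Psi(\bu,z)},&(Q^{2\top}z)_i&=\ip{\Phi(\bu,z)}{\Psi(\bu,e_i)}.
\end{align*}
Apply Cauchy--Schwarz to each entry and use \eqref{eq:psi}. The norms of these six vectors are at most, in the same layout,
\begin{align*}
&\|\Phi(\mathsf a_2)\|,&&\|\Phi(\mathsf a_1)\|,\\
&\|\Phi(\mathsf a_3)\|,&&\|\Phi(\mathsf a_1)\|,\\
&\|\Phi(\mathsf a_3)\|,&&\|\Phi(\mathsf a_2)\|.
\end{align*}
These bounds hold for every $\|\gamma\|\le1$, and $\Phi_t$ does not depend on $\gamma$. Lemma \ref{lem:quad} therefore gives
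\begin{align}
W_0&\ge P_0-\frac{4N\sqrt D\Lambda}{\theta}-\frac{\sqrt D\theta}{4}(U_1+U_2),\label{eq:W0}\\
W_1&\ge P_1-\frac{4N\Lambda}{\theta}-\frac\theta4(U_1+U_3),\nonumber\\
W_2&\ge P_2-\frac{4D\Lambda}{\theta}-\frac\theta4(U_2+U_3).\nonumber
\end{align}
By definition, $W_3=P_3$.

\medskip\noindent\textbf{Odd degree, step 3: cancellation.}
Add the bounds for $W_1$, $W_2$ and $W_3$, and apply \eqref{eq:aux} and $D\le N$. The terms in $U_3$ cancel, leaving
\[
W_1+W_2+W_3\ge\frac\theta4(U_1+U_2)-3\alpha T-\frac{8N\Lambda}\theta .
\]
Multiply by $\sqrt D$ and add \eqref{eq:W0}. Now $U_1+U_2$ cancels, and \eqref{eq:oddout} gives
\[
\sum_t\ip{b_t}{\gamma_t}\ge P_0-\frac34\theta T-\frac{12N\sqrt D\Lambda}{\theta}.
\]
Subtract this from \eqref{eq:target}, using $N/(2\alpha)=2N\sqrt D/\theta$ and $\alpha\le\theta/4$. The regret is at most $14N\sqrt D\Lambda/\theta+2\theta T$. Since $N\sqrt D=D^{j/2}$, this equals $16\theta T$.

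\medskip\noindent\textbf{Running time.}
The lifted objects are formed only when $\theta\le1$, which implies $D^j\le T^2$. So all of them have polynomial size. We have
\[
X_{t+1}=(I-\alpha\theta\Gamma_t^\top\Gamma_t)X_t+\alpha\Gamma_t^\top\Psi_t,
\]
and the first factor is a contraction, so $\|X_t(\bu,\bu)\|\le\alpha T$. Consequently every map given to QUAD has $\|Q_t(\gamma)\|_F\le T$ for $\|\gamma\|\le1$. Also $\eta\le\sqrt D$.

The condition on $S_t$ says that the Frank--Wolfe gap of $S\mapsto L(Z_t-\eta^2S)$ on $\mathcal S_t$ is at most $1/T$. By Appendix \ref{app:prelim}, polynomially many iterations achieve it. Each iteration evaluates a matrix exponential and maximizes the quadratic form $\gamma\mapsto\ip{Y}{M_t(\gamma)^2}$ over the unit ball. Both are symmetric eigenvalue computations.

All stored quantities are polynomially bounded, and the analysis only sums one-step inequalities. Performing each step to sufficiently high inverse-polynomial accuracy therefore changes the bound by an arbitrarily small constant.
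\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\lambda\in\X$ and let $z=z(\lambda)$. By construction, $\|\widetilde q_t\|\le G$ and $\ip{\widetilde q_t}{b_t-\beta_t}\ge0$. Moreover, $\widetilde q_t-q_t$ is a nonnegative multiple of $\nu_t$, and $\ip{\nu_t}{\beta_t-\beta}\ge0$ for every $\beta\in\mathcal B$. With convexity of $f_t$, these facts give
\[
f_t(\beta_t)-F_t(\lambda)\le\ip{q_t}{\beta_t-\hb_t(\lambda)}\le\ip{\widetilde q_t}{b_t-\hb_t(\lambda)}=G\ip{\gamma_t}{\hb_t(\lambda)-b_t}.
\]
Apply Lemma \ref{lem:cheb} to the eigenvalues of the symmetric matrix $E_t(z)$. It gives $\|\hb_t(\lambda)-p_k(E_t(z))c_t\|\le B\varepsilon_k$. Hence
\[
f_t(\beta_t)-F_t(\lambda)\le GB\varepsilon_k+GB\sum_{j=0}^k|p_{k,j}|\,\big\langle\gamma_t,\ E_t(z)^j\sign(p_{k,j})c_t/B-b_t^{(j)}\big\rangle .
\]
Sum over $t$. Since $k\ge2$, Theorem \ref{thm:prod} bounds the sum of inner products for each $j$ by $16\sqrt{D^{k/2}T\Lambda_k}$. The coefficient bound of Lemma \ref{lem:cheb} then gives \eqref{eq:upper}.

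For \eqref{eq:sublinear}, put $\bar\rho=e^{-2/\sqrt\kappa}$, so that $\bar\rho\ge\max\{\rho,e^{-2}\}$. Let
\[
k_0=\frac{2\ln T}{\ln(81D)+8/\sqrt\kappa},\qquad k=\max\{2,\lfloor k_0\rfloor\}.
\]
Then $\bar\rho^{k_0}=T^{-\xi}$ and $(3D^{1/4}/\bar\rho)^{k_0}=\sqrt T$. If $k_0<2$, then $T^{-\xi}\ge e^{-4}$, and the trivial bound $\Reg(T)\le2GBT/\mu$ suffices. Otherwise
\[
3^kD^{k/4}\sqrt T\le\bar\rho^{\,k}T\le e^2T^{1-\xi},\qquad\varepsilon_k\le\bar\rho^{\,k}/\mu,\qquad\Lambda_k\le2+2\ln T,
\]
and \eqref{eq:upper} gives the claim.
\end{proof}

\subsection{Lower Bounds}
The first lemma constructs an inner problem whose solution computes a parity of $K$ hyperparameters. Its amplitude is exactly the approximation error at degree $K-1$.

\begin{lemma}\label{lem:gadget}
For every $K\ge2$ there is an affine map $H$ from $[-1,1]^K$ to symmetric tridiagonal matrices indexed by $0,\dots,K$, with $\mu I\preceq H(s)\preceq\ell I$, that has the following property. The function $\varphi(s)=(H(s)^{-1})_{0K}$ is odd in each coordinate, and
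\[
\varphi(s)=\varepsilon_{K-1}\,s_1\cdots s_K\qquad\text{for all }s\in\{\pm1\}^K .
\]
\end{lemma}
\begin{proof}
For $h\in[\mu,\ell]$ and $s\in[-1,1]$ let
\[
R(h,s)=\begin{pmatrix}h&-s\chi\\-s\chi&\mu+\ell-h\end{pmatrix},\qquad\chi=\sqrt{(h-\mu)(\ell-h)} .
\]
Both $R-\mu I$ and $\ell I-R$ have nonnegative diagonal and determinant, so $\mu I\preceq R\preceq\ell I$.

Put $h_1=\sqrt{\mu\ell}$, $h_K=\mu+\ell-\sqrt{\mu\ell}$, and $h_r=(\mu+\ell)/2$ for $1<r<K$. Let $\bar\beta_i=\beta_i$ for $i\in\{0,K\}$ and $\bar\beta_i=\beta_i/\sqrt2$ otherwise. Define $H(s)$ by
\[
\beta^\top H(s)\beta=\sum_{r=1}^K(\bar\beta_{r-1},\bar\beta_r)\,R(h_r,s_r)\,(\bar\beta_{r-1},\bar\beta_r)^\top .
\]
The spectral bounds follow from $\sum_r(\bar\beta_{r-1}^2+\bar\beta_r^2)=\|\beta\|^2$. Negating $s_r$ conjugates $H(s)$ by the diagonal matrix that negates coordinates $r,\dots,K$, and so it negates $\varphi$. It remains to compute $\varphi$ at $s=(1,\dots,1)$.

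At this point, $H_{00}=H_{KK}=\sqrt{\mu\ell}$ and $H_{01}=H_{K-1,K}$, with $H_{01}^2=2\omega\rho\sqrt{\mu\ell}$. Each term with $1<r<K$ contributes an off-diagonal entry $-\omega$ and adds $(\mu+\ell)/4$ to two diagonal entries. After coordinate $0$ is eliminated, the term $r=1$ contributes to entry $(1,1)$ the amount
\[
\frac{\mu+\ell-\sqrt{\mu\ell}}{2}-2\omega\rho=\frac{\sqrt{\mu\ell}}2=\frac{\mu+\ell}{4}-\omega\rho .
\]
The same holds at the other end. Thus the Schur complement on coordinates $1,\dots,K-1$ is $J_{K-1}$. Block inversion, \eqref{eq:kms} and \eqref{eq:ids} give
\[
\varphi(1,\dots,1)=\frac{H_{01}^2}{\mu\ell}\,(J_{K-1}^{-1})_{1,K-1}=\frac{2\omega\rho^{K-1}}{\mu\ell}=\varepsilon_{K-1}.\qedhere
\]
\end{proof}

The numerical entries in the constructions below do not depend on $d$. To present them in finite precision, replace them by nearby rationals for which the assumptions still hold. In Lemma \ref{lem:gadget}, for example, take rational $h_r$ and round the off-diagonal entries toward zero. This changes each loss by an arbitrarily small constant, which the slack $\epsilon$ in the proofs absorbs.

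\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K=k+1$. Then $K\ge3$ and $a<K/2$, so the hypothesis applies to $T=\lceil d^a\rceil$ samples. Turn the $t$-th sample $(i_1,\dots,i_K;\sigma_t)$ into the round
\[
H_t(\lambda)=H(\lambda_{i_1},\dots,\lambda_{i_K}),\qquad c_t=Be_K,\qquad f_t(\beta)=G\,\big|\ip{e_0}{\beta}-B\varepsilon_k\sigma_t\big| .
\]
Assumptions \ref{as:inner} and \ref{as:outer} hold. For $x\in\{\pm1\}^d$, Lemma \ref{lem:gadget} gives
\begin{align}\label{eq:parity}
\ip{e_0}{\hb_t(x)}=B\varepsilon_k\,x_{i_1}\cdots x_{i_K}.
\end{align}

Suppose that $r_{\mathcal A}(d)\le(1-\epsilon)GB\varepsilon_k$ for some $\epsilon\in(0,1)$ and infinitely many $d$. Take noise $\tau=\epsilon/4$. Run $\mathcal A$ on these rounds, and let $\widehat\sigma_t$ be $\ip{e_0}{\beta_t}/(B\varepsilon_k)$ clipped to $[-1,1]$. Then
\[
f_t(\beta_t)\ge GB\varepsilon_k(1-\widehat\sigma_t\sigma_t).
\]
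In the planted model, \eqref{eq:parity} shows that the hidden vector has expected loss $2\tau GB\varepsilon_k$ per round. The assumed regret bound therefore implies
\[
\E\,\frac1T\sum_t\widehat\sigma_t\sigma_t\ge\epsilon-2\tau=\epsilon/2 .
\]
In the null model, $\sigma_t$ is independent of $\widehat\sigma_t$, so this expectation is zero. The test that accepts with probability $\frac12+\frac1{2T}\sum_t\widehat\sigma_t\sigma_t$ runs in polynomial time and has advantage at least $\epsilon/4$ for infinitely many $d$. This contradicts the hypothesis.

If $2a\notin\mathbb N$, then $k/2<a$, and the second term of \eqref{eq:upper} is $o(T)$. Hence LOBO$(k)$ attains the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variants}]
The preceding reduction needs only an identity of the form \eqref{eq:parity}, with some unit vector in place of $e_0$ and some amplitude in place of $\varepsilon_k$. Again let $K=k+1$.

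(i) The upper bound is Theorem \ref{thm:upper}. For the lower bound, take $d$ even, use $d/2$ XOR variables, and index the coordinates by pairs $(i,\pm)$. For a sample $(i_1,\dots,i_K)$ define the orthonormal vectors
\[
u_r=\frac{e_{i_r,+}+e_{i_r,-}}{\sqrt2},\qquad w_r=\frac{e_{i_r,+}-e_{i_r,-}}{\sqrt2}\qquad(1\le r\le K).
\]
Set $c_t=Bw_K$ and
\[
A_t=\omega\sum_{r<K}(w_r-u_{r+1})(w_r-u_{r+1})^\top+\omega(1-\rho)(u_1u_1^\top+w_Kw_K^\top).
\]
The rank-one terms are mutually orthogonal, so $0\preceq A_t\preceq2\omega I$.

Given $x\in\{\pm1\}^{d/2}$, let $\lambda_{i,x_i}=\mu$ and $\lambda_{i,-x_i}=\mu+2\omega$. On the span of $u_r$ and $w_r$, the matrix $\diag(\lambda)$ equals $\mu I+\omega(u_r-x_{i_r}w_r)(u_r-x_{i_r}w_r)^\top$. Hence $A_t+\diag(\lambda)$ preserves the span of $u_1,w_1,\dots,u_K,w_K$. In this basis it is $J_{2K}$ with the entry joining $u_r$ and $w_r$ multiplied by $x_{i_r}$. Conjugation by a diagonal sign matrix and \eqref{eq:kms} give
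\[
\ip{u_1}{\hb_t(\lambda)}=B\,\frac{\rho^{2K-1}}{\sqrt{\mu\ell}}\,x_{i_1}\cdots x_{i_K}.
\]
This is the required identity, since $2K-1=2k+1$.

(ii) For the upper bound, use $p_{k-1}$ in LOBO. Write $c_t(\lambda)/B=C_t(z(\lambda))e_1$, where $C_t(z(\lambda))=c_t(\lambda)e_1^\top/B$ is a contractive pencil. The term $E_t(z)^jC_t(z)e_1$ is a product of $j+1\le k$ pencils, and we assign it to PROD$(j+1)$. The proof of Theorem \ref{thm:upper} then gives \eqref{eq:upper} with $\varepsilon_{k-1}$ in place of $\varepsilon_k$.

For the lower bound, apply Lemma \ref{lem:gadget} with $k$ variables. Take $H_t(\lambda)=H(\lambda_{i_1},\dots,\lambda_{i_k})$ and $c_t(\lambda)=B\lambda_{i_K}e_k$. Then \eqref{eq:parity} holds with amplitude $\varepsilon_{k-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proper}]
Suppose that $r_{\mathcal A}(d)\le(1-\epsilon)GB\varepsilon_2$ for some $\epsilon\in(0,1)$ and all large $d$. Take an instance of H\aa stad's problem with $d$ variables and a small constant $\tau\le\epsilon/4$. In each round, draw an equation $x_{i_1}x_{i_2}x_{i_3}=\sigma$ uniformly and order its variables at random. Use Lemma \ref{lem:gadget} with $K=3$, $c_t=Be_3$ and $f_t(\beta)=-G\sigma\ip{e_0}{\beta}$. A point $\lambda$ chosen before the round has expected loss $-GB\val(\lambda)$, where
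\[
\val(\lambda)=\E\big[\sigma\varphi(\lambda_{i_1},\lambda_{i_2},\lambda_{i_3})\big].
\]
This function is computable in polynomial time and bounded in absolute value by $1/\mu$.

If some assignment satisfies a $1-\tau$ fraction of the equations, the regret bound gives
\[
\E\,\frac1T\sum_t\val(\lambda_t)\ge(\epsilon-2\tau)\varepsilon_2\ge\epsilon\varepsilon_2/2 .
\]
So with constant probability some iterate has $\val(\lambda_t)\ge\epsilon\varepsilon_2/4$.

Now suppose that every assignment satisfies at most a $\frac12+\tau$ fraction. The trilinear form $\Theta(x,x',x'')=\E[\sigma x_{i_1}x'_{i_2}x''_{i_3}]$ is symmetric. The polynomial $\Theta(x,x,x)$ is multilinear and odd, so its absolute value on $[-1,1]^d$ is at most $2\tau$. Polarization gives $|\Theta|\le(3^3/3!)\,2\tau=9\tau$ on triples of points of the cube. Since $\varphi$ is smooth and odd in each coordinate,
\[
\varphi(s)=\int_{[0,1]^3}\partial_1\partial_2\partial_3\varphi(h)\prod_{r=1}^3\sign(s_r)\mathbf 1\{|s_r|\ge h_r\}\,dh .
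\]
Hence $\val(\lambda)\le9\tau\sup|\partial_1\partial_2\partial_3\varphi|$ for every $\lambda$. For small enough $\tau$ this is below $\epsilon\varepsilon_2/8$. Evaluating $\val$ at the iterates thus decides an NP-hard problem with one-sided error, and $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\section{Bilevel Regret Comparison}
\textbf{Local regret.} On every instance in the proof of Theorem \ref{thm:lower}, $\varphi$ vanishes whenever one of its arguments does. Hence $\nabla F_t(0)=0$, and the constant sequence $\lambda_t=0$ has zero local regret for every window length. Its global regret is $GB\varepsilon_kT$ whenever the equations are consistent, even if all rounds are identical. So local regret bounds such as those of \cite{bohne,jia} do not imply a global one.

\textbf{Unlimited computation.} By \eqref{eq:parseval} and Cauchy--Schwarz, $\|E_t(z)-E_t(z')\|\le\|z-z'\|$. Thus $\hb_t$ is $(\kappa B/\mu)$-Lipschitz as a function of $z\in\Z$. The set $\Z$ has a $1/(\kappa T)$-net of size at most $(1+2\sqrt D\kappa T)^D$. Exponential weights on this net has regret $O\big(\frac{GB}\mu\sqrt{DT\ln(D\kappa T)}\big)$.

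\textbf{Polynomial features.} One can also treat $z^{\otimes j}$ as an unstructured vector, in the manner of \cite{kkms,sss}, and run gradient ascent on it. This replaces the bound of Theorem \ref{thm:prod} by $\sqrt{D^jT}$. For a given degree $j\ge2$, LOBO needs only the square root of that number of rounds, up to a logarithmic factor. Table \ref{tab:compare} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Learner & Time & Limiting average global regret\\
\midrule
Exponential weights on a net & exponential & $\le0$\\
Polynomial features & polynomial & $\le GB\varepsilon_{\lfloor a\rfloor}$\\
LOBO & polynomial & $\le GB\varepsilon_{\lfloor2a\rfloor}$\\
\midrule
Any learner & polynomial & $\ge GB\varepsilon_{\lfloor2a\rfloor}$ under the Noisy XOR Hypothesis\\
Any learner fixing $\lambda_t$ in advance & polynomial & $\ge GB\varepsilon_2$ unless $\mathsf{NP}=\mathsf{RP}$\\
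\bottomrule
\end{tabular}
\caption{Worst-case average regret for problem \eqref{eq:obo} on $[-1,1]^d$ as $d\to\infty$, at horizon $T=\lceil d^a\rceil$ with $a>1$ and $2a\notin\mathbb N$.}\label{tab:compare}
\end{table}

\end{document}
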